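# Complexity of Multilevel Coherent Risk Programming: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multistage stochastic linear programs, with bounded variables on an explicit scenario tree, in which the decision maker minimizes a risk measure of the remaining costs afresh at every stage. Eckstein proved that the three-stage problem is $\mathcal{NP}$-hard for mean-semideviation and average value at risk, and conjectured the same for other polyhedral risk measures. We prove a dichotomy covering all law-invariant coherent risk measures. For expectation and worst outcome, the optimal value is computable in polynomial time. For every other such measure, the problem with $T\ge3$ stages is strongly $\Sigma^p_{T-2}$-hard, and it is PSPACE-hard when $T$ is part of the input, even on trees with only $T$ sample paths. For fixed $T$, the hard cases are $\Sigma^p_{T-2}$-complete whenever the measure has an efficiently computable linear programming representation. With three stages, we also remove law invariance and positive homogeneity: on any fixed tree, every time-inconsistent system of convex risk measures gives a strongly $\mathcal{NP}$-hard problem.

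## 1 Introduction

The subject of this paper is the computational cost of planning for a risk-averse decision maker who expects to reoptimize whenever information arrives. The setting is as follows:

- A finite scenario tree has its root at stage $1$, its leaves at stage $T\ge3$, and positive rational transition probabilities.
- At node $v$, the decision maker selects a vector $x_v$ and pays $c_v^\top x_v$.
- The choice is subject to linear constraints in $x_v$ and the *history* $x_{<v}$, which lists the decisions at the ancestors of $v$. These constraints include finite upper and lower bounds on each component of $x_v$.

Let $x_{\ge v}$ list the decisions in the subtree rooted at $v$. Let $Z_v$ be the random total cost from $v$ onward, conditional on reaching $v$.

A *coherent risk measure* [1] is a real-valued function $\rho$ of random costs with four properties:

**Monotonicity.** $X\le Y$ implies $\rho(X)\le\rho(Y)$.

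**Convexity.** $\rho(tX+(1-t)Y)\le t\rho(X)+(1-t)\rho(Y)$ for $t\in[0,1]$.

**Positive homogeneity.** $\rho(tX)=t\rho(X)$ for $t\ge0$.

**Translation invariance.** $\rho(X+t)=\rho(X)+t$ for $t\in\mathbb R$.

The first and last properties imply
$$|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty. \tag{1}$$
By a *law-invariant* coherent risk measure we mean a function of the distribution of $X$ that satisfies these axioms on every finite probability space with positive rational probabilities. Examples are the expectation $\mathbb E$, the worst outcome $\max$, and
$$\mathrm{MSD}_\gamma(X)=\mathbb E[X]+\gamma\,\mathbb E\big[[X-\mathbb E[X]]_+\big],\qquad 
\mathrm{AVaR}_\alpha(X)=\min_{t\in\mathbb R}\Big\{t+\tfrac1\alpha\mathbb E\big[[X-t]_+\big]\Big\},$$
where $\gamma\in(0,1]$ and $\alpha\in(0,1)$.

A plan that minimizes the risk of the total cost may cease to be optimal at a later node. The multilevel model of Eckstein [3] and Eckstein, Eskandani and Fan [4] therefore imposes later optimality as a constraint, much as in Strotz's consistent planning [11]. For a leaf $v$, let $\mathcal F_v(x_{<v})$ be the set of decisions satisfying the constraints of $v$. For every other node, define
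$$
\begin{array}{rll}
\mathcal F_v(x_{<v})=&\displaystyle\operatorname*{Arg\,min}_{x_{\ge v}}&\rho(Z_v)\\
&\text{ST}&x_v\text{ satisfies the constraints of }v\\
&&x_{\ge v'}\in\mathcal F_{v'}(x_{<v},x_v)\quad\text{for every child }v'\text{ of }v.
\end{array}\tag{2}
$$
For $T=3$, the root problem is the bilevel risk program $\mathrm{BLRP}(\rho)$ of [3], with bounded variables. We study its decision version.

> **Problem Class $\mathrm{MLRP}_T(\rho)$: Multilevel Risk Programming**
>
> **Parameters:** A law-invariant coherent risk measure $\rho$ and an integer $T\ge3$.
>
> **Input:** An explicit $T$-stage tree, its rational transition probabilities, costs and constraints, and a threshold $\theta\in\mathbb Q$.
>
> **Output:** "Yes" if problem (2) at the root has a feasible solution of value at most $\theta$, and otherwise "no".

We write $\mathrm{MLRP}(\rho)$ when $T$ is part of the input.

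The closest earlier results are those of [3, 4], which prove $\mathcal{NP}$-hardness for three stages with $\mathrm{MSD}_\gamma$ or $\mathrm{AVaR}_\alpha$. The reductions in [3] use the formulas for these two measures, and that report closes by conjecturing an extension to families with a polyhedral dual form.

Two other lines of work bear on the question. Kupper and Schachermayer [7] and Shapiro [8] showed that $\mathbb E$ and $\max$ are the only time-consistent law-invariant coherent measures; see [2] for a recent two-period version. These theorems do not address complexity. Jeroslow [6] proved that $(k+1)$-level linear programming is hard for the class $\Sigma_k^p$ of the polynomial hierarchy, and Sugishita and Carvalho [12] proved the matching upper bound. In a general multilevel program, however, each level may be given its own objective. In (2), all levels apply one prescribed function to the tails of one cost stream.

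This paper proves the following.

- If a law-invariant coherent $\rho$ is neither $\mathbb E$ nor $\max$, then $\mathrm{MLRP}_T(\rho)$ is strongly $\Sigma^p_{T-2}$-hard for every $T\ge3$, and $\mathrm{MLRP}(\rho)$ is strongly PSPACE-hard. This is the main result, Proposition 5. It does not require $\rho$ to be polyhedral or even computable.
- The two excluded measures give problems in $\mathcal P$. For measures with an efficiently computable linear programming representation, $\mathrm{MLRP}_T(\rho)$ belongs to $\Sigma^p_{T-2}$ (Proposition 6).
- On a fixed three-stage tree, every time-inconsistent system of monotone, convex, translation-invariant risk measures gives a strongly $\mathcal{NP}$-hard problem (Proposition 9).

Since $\Sigma_1^p=\mathcal{NP}$, the three-stage statements prove the conjecture of [3], apart from the time-consistent cases, whose optimal values are those of convex programs.

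The sections that follow proceed in this order:

- Section 2 encodes quantified satisfiability in a multilevel game whose solution depends only on three qualitative properties of the objectives.
- Section 3 obtains these properties from any law-invariant coherent measure other than $\mathbb E$ and $\max$, and proves the upper bounds.
- Section 4 treats three-stage models without law invariance.
- Section 5 concludes.

## 2 A Multilevel Game for Quantified Satisfiability

Without a formula for $\rho$, we cannot expect to reproduce prescribed linear objectives exactly. We therefore construct a game that tolerates nonlinear errors in its objectives. The starting point is the following problem.

> **Problem Class $\mathrm{QSAT}_k$: Quantified Satisfiability**
>
> **Input:** Disjoint blocks $U_1,\dots,U_k$ of Boolean variables, and a conjunction $\mathcal K$ of clauses, each containing between one and three literals.
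>
> **Output:** "Yes" if $\exists U_1\,\neg\exists U_2\,\neg\cdots\neg\exists U_k\ \mathcal K$ is true, and otherwise "no".

Moving the negations inward gives the usual alternating prefix, followed by a 3-CNF formula when $k$ is odd and a 3-DNF formula when $k$ is even. Hence $\mathrm{QSAT}_k$ is $\Sigma_k^p$-complete [9, 13], and the problem is PSPACE-complete when $k$ is part of the input [10].

Let $L_j$ be the set of literals $u,\bar u$ with $u\in U_1\cup\dots\cup U_j$. We identify an assignment with its set of true literals. Let $W_{k+1}$ be the set of full assignments that falsify $\mathcal K$. For $j=k,\dots,1$, let $W_j$ be the set of assignments to the first $j-1$ blocks that have an extension to block $j$ lying outside $W_{j+1}$. The answer is "yes" exactly when the empty assignment belongs to $W_1$.

The game has $k+1$ players. Player $j\le k$ chooses a *move* $s_j=(y_j,m^j)$, consisting of an activity level $y_j$ and a mass $m^j_\ell$ for each $\ell\in L_j$. The initial state $s_0$ has $y_0=1$ and no masses. If the preceding move is $(a,m)$, the set $P_j(a,m)$ of legal moves $(y,m')$ is defined by
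$$
\begin{array}{ll}
0\le y\le a,\quad 0\le m'_\ell\le a&\forall\,\ell\in L_j\\
m'_\ell\le m_\ell&\forall\,\ell\in L_{j-1}\\
m'_u+m'_{\bar u}\ge y&\forall\,u\in U_1\cup\dots\cup U_j\\
\sum_{\ell\in K}m'_\ell\ge y&\text{for all clauses }K\text{ of }\mathcal K,\text{ imposed only when }j=k.
\end{array}\tag{3}
$$
Player $k+1$ chooses $s_{k+1}=(y_{k+1},w)$ from the set $P_{k+1}(a,m)$ of pairs $(y,w)$ satisfying
$$0\le y\le a,\qquad y\le\sum_u w_u,\qquad 0\le w_u\le m_u,\quad w_u\le m_{\bar u}\quad\forall\,u. \tag{4}$$
This last player detects fractional assignments by a standard device of bilevel complexity theory; compare [3, 5]. The zero move is always legal.

Given objectives $f_j(y_1,\dots,y_{k+1})$, the solution sets of the game are
$$
\mathcal G_j(s_1,\dots,s_{j-1})=\operatorname*{Arg\,min}_{s_j,\dots,s_{k+1}}\big\{f_j\ \big|\ s_j\in P_j(s_{j-1}),\ (s_{j+1},\dots,s_{k+1})\in\mathcal G_{j+1}(s_1,\dots,s_j)\big\},
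$$
where the last condition is omitted for $j=k+1$.

We first analyze the constraints. Define the continuous functions
$$
\mu_j(a,m)=\max_{\tau\in W_j}\ \min\big(\{a\}\cup\{m_\ell\mid\ell\in\tau\}\big)\quad(j\le k),\qquad
\mu_{k+1}(a,m)=\min\Big\{a,\sum_u\min\{m_u,m_{\bar u}\}\Big\},
$$
with an empty maximum equal to zero. Call a legal move $s'$ of player $j\le k$ *safe* if $\mu_{j+1}(s')=0$. The safe moves in $P_j(s)$ form a compact set containing zero. Let $V_j(s)$ be the largest activity level among them. Finally, put $V_{k+1}=\mu_{k+1}$, which is the largest activity level allowed by (4).

**Lemma 1** *Let $s=(a,m)$ be the last state of a legal sequence $s_0,\dots,s_{j-1}$.*

*(a) For $j\le k+1$, we have $V_j(s)\ge\mu_j(s)$, and $\mu_j(s)=0$ implies $V_j(s)=0$.*

*(b) If $j\le k$, $(y,m')\in P_j(s)$ and $\eta\ge\mu_{j+1}(y,m')$, then $\big([y-3\eta]_+,\,([m'_\ell-\eta]_+)_{\ell\in L_j}\big)$ is a safe move in $P_j(s)$.*

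**Proof.** (a) The case $j=k+1$ holds by definition, so let $j\le k$. Suppose that $\mu=\mu_j(s)>0$, with the maximum attained at $\tau\in W_j$. Extend $\tau$ to an assignment $\tau'\notin W_{j+1}$. Choose activity level $\mu$, mass $\mu$ on the literals of $\tau'$, and mass zero elsewhere. This move satisfies (3); when $j=k$, the clause constraints hold because $\tau'$ satisfies $\mathcal K$. If $j<k$, every member of $W_{j+1}$ differs from $\tau'$ and so contains a literal of mass zero. If $j=k$, every variable has a literal of mass zero. In both cases the move is safe, so $V_j(s)\ge\mu$.

For the second assertion, suppose that $(y,m')$ is safe and $y>0$. By (3), we may select a literal of positive mass for each variable. Let $\tau'$ be the resulting assignment. If $j<k$, safety gives $\tau'\notin W_{j+1}$. If $j=k$, safety means that the literals of $\tau'$ are the only ones with positive mass. The clause constraints then show that $\tau'$ satisfies $\mathcal K$, so again $\tau'\notin W_{j+1}$. The restriction of $\tau'$ to the first $j-1$ blocks thus lies in $W_j$. Its literals satisfy $m_\ell\ge m'_\ell>0$, and $a\ge y>0$. Therefore $\mu_j(s)>0$.

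(b) The new move is nonnegative and respects all upper bounds. Each sum in (3) has at most three terms, so it falls by at most $3\eta$ and stays nonnegative. The move is therefore legal.

If $y\le\eta$, its activity level is zero and it is safe. Suppose that $y>\eta$. For $j<k$, the inequality $\mu_{j+1}(y,m')\le\eta$ shows that each member of $W_{j+1}$ contains a literal with $m'_\ell\le\eta$. For $j=k$, it shows that each variable has such a literal. All these literals now have mass zero, so the move is safe. □

Call the objectives *admissible* if the following conditions hold for all preceding activity levels $1=y_0\ge y_1\ge\cdots\ge0$. In (B) and (C), $j\le k$ is arbitrary, $a=y_{j-1}$, and
$$\Phi(y,\eta)=f_j(y_1,\dots,y_{j-1},y,\eta,0,\dots,0).$$

- **(A)** $f_{k+1}$ is strictly decreasing in $y_{k+1}\in[0,y_k]$.
- **(B)** $\Phi(y,0)$ is strictly decreasing in $y\in[0,a]$.
- **(C)** $\Phi(y,\eta)>\Phi([y-3\eta]_+,0)$ whenever $0<\eta\le y\le a$.

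Informally, each player gains from being active, but would give up three units of activity to prevent one unit by the next player.

**Proposition 2** *Suppose that the objectives are admissible. After any legal moves $s_1,\dots,s_{j-1}$, the set $\mathcal G_j$ is nonempty, and each of its elements has $y_j=V_j(s_{j-1})$ and $y_i=0$ for all $i>j$. In particular, every element of $\mathcal G_1$ has $y_1=1$ if the $\mathrm{QSAT}_k$ answer is "yes", and $y_1=0$ otherwise.*

**Proof.** We use backward induction. The case $j=k+1$ follows from (A). Let $j\le k$ and consider a legal move $s'=(y,m')$. By induction it has an optimal continuation, and every such continuation has $y_{j+1}=\eta:=V_{j+1}(s')\le y$, with all later levels zero. The move therefore costs player $j$ exactly $\Phi(y,\eta)$.

If $s'$ is safe, then $\eta=0$ by Lemma 1(a). Otherwise $\eta\ge\mu_{j+1}(s')>0$, and Lemma 1(b) provides a safe move of cost $\Phi([y-3\eta]_+,0)$. By (C), that move is strictly better. By (B), the best safe moves are those of largest activity level. These moves exist, and they are thus precisely the optimal moves. This completes the induction.

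Finally, $\mu_1(s_0)$ equals $1$ if the empty assignment lies in $W_1$, and equals $0$ otherwise. The last assertion follows from Lemma 1(a) and $V_1(s_0)\le1$. □

## 3 Complexity of Multilevel Law-Invariant Risk Models

In this section $\rho$ is law invariant and coherent. The reduction needs a failure of time consistency that has a specified direction and can be repeated at every stage. The next lemma supplies one. It is a one-sided variant, for Bernoulli variables, of the characterizations in [7, 8].

**Lemma 3** *If $\rho\notin\{\mathbb E,\max\}$, there exist a rational $p\in(0,1)$ and a sign $\sigma\in\{-1,1\}$ with the following property. If $B,B'$ are independent Bernoulli variables of mean $p$ and $r=\rho(\sigma B)$, then*
$$0<\sigma r\le1\qquad\text{and}\qquad\rho(\sigma BB')<\sigma r^2. \tag{5}$$

**Proof.** Any distribution under consideration can be realized on a finite uniform space. Averaging over the cyclic shifts of that space and using convexity gives $\rho\ge\mathbb E$.

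For rational $p\in(0,1)$, let $I_p$ be Bernoulli with mean $p$, and put
$$g(p)=\rho(I_p),\qquad h(p)=-\rho(-I_p)=1-g(1-p).$$
Then $g$ is nondecreasing and $0\le h(p)\le p\le g(p)\le1$. If $g(p^2)<g(p)^2$ for some $p$, then (5) holds with $\sigma=1$. If $h(p^2)>h(p)^2$ for some $p$, then $h(p)\ge h(p^2)>0$, and (5) holds with $\sigma=-1$. It remains to rule out the case
$$g(p^2)\ge g(p)^2\quad\text{and}\quad h(p^2)\le h(p)^2\qquad\text{for all rational }p\in(0,1). \tag{6}$$

Every finitely valued random variable is a constant plus a nonnegative combination of indicators. If $g(p)=p$ for all $p$, sublinearity would thus give $\rho\le\mathbb E$, and so $\rho=\mathbb E$. Hence $h(q)<q$ for some rational $q\in(0,1)$. Set $q_n=q^{2^n}$. By (6),
$$h(q_n)/q_n\le(h(q)/q)^{2^n}\longrightarrow0.$$
Fix a rational $p\in(0,1)$ and let $b=\ln(1/p)$. For all large $n$, there is a power of two $N\ge1$ with $b\le Nq_n<2b$. Then $(1-q_n)^N\le p$, and repeated use of (6) yields
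$$g(p)\ge g\big((1-q_n)^N\big)\ge g(1-q_n)^N=(1-h(q_n))^N\ge1-2b\,\frac{h(q_n)}{q_n}.$$
It follows that $g(p)=1$ for all $p$. For nonconstant $X$, applying $\rho$ to
$$\min X+(\max X-\min X)\,\mathbf 1_{\{X=\max X\}}\le X\le\max X$$
now gives $\rho(X)=\max X$, a contradiction. □

Fix $\rho\notin\{\mathbb E,\max\}$, and take $p,\sigma,r$ from Lemma 3. For $\kappa\in\mathbb R$, define the convex function
$$\psi_\kappa(t)=\rho\big(\sigma B+tB(\sigma B'-\kappa)\big)-r,\qquad t\ge0,$$
which vanishes at $t=0$. By (5),
$$\psi_r\Big(\frac1{\sigma r}\Big)=\frac{\rho(\sigma BB')}{\sigma r}-r<0.$$
Since $\psi_r$ is also $1$-Lipschitz by (1), the number
$$\beta=-\lim_{t\downarrow0}\psi_r(t)/t$$
lies in $(0,1]$. This number has a simple meaning. The decision maker at one stage is indifferent to the size of the bet $\sigma B'-r$. The decision maker one stage earlier, who holds a much larger bet of the same kind, gains approximately $\beta$ per unit of it.

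Put $\varepsilon=\beta/200$. By the definition of $\beta$, there is $t_0>0$ with $\psi_r(2t_0)-\psi_r(t_0)\le(-\beta+\varepsilon)t_0$. Choose rational numbers $\delta,\kappa,\varphi$ such that
$$0<\delta\le\min\{\varepsilon,t_0/2\},\qquad|\kappa-r|\le\varepsilon\delta,\qquad0\le\sigma\kappa\le1,\qquad\big|\varphi-\tfrac{11}6\beta\big|\le\varepsilon. \tag{7}$$
In particular, $|\sigma B-\kappa|\le1$ and $0<\varphi<2$.

By (1), $|\psi_\kappa(t)-\psi_r(t)|\le\varepsilon t$. Thus the right derivative of $\psi_\kappa$ at zero is at least $-\beta-\varepsilon$, and its secant slope on $[t_0,2t_0]$ is at most $-\beta+4\varepsilon$. By convexity, every secant slope on $[0,t_0]$ lies between these two numbers. Consequently,
$$\psi_\kappa(t)=-\beta t+e(t),\qquad\text{where }e(0)=0\text{ and }e\text{ is }4\varepsilon\text{-Lipschitz on }[0,t_0]. \tag{8}$$

Given a $\mathrm{QSAT}_k$ instance, we now construct a decision problem with $T=k+2$ stages whose only uncertainty is the time at which it stops. Write $\lambda_j=2y_{j-1}-y_j$, and let $\varphi_1=\dots=\varphi_k=\varphi$ and $\varphi_{k+1}=-1$.

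- The tree contains a path of nodes $1,\dots,k+2$, with node $j$ at stage $j$. From node $j\le k+1$, the process continues to node $j+1$ when $B_j=1$, where $B_1,\dots,B_{k+1}$ are independent Bernoulli variables of mean $p$.
- When $B_j=0$, the process instead follows a nonbranching path to stage $T$, with no further decisions or costs. There are thus $T$ sample paths.
- At node $j\le k+1$, the decision is a move $s_j\in P_j(s_{j-1})$.
- The cost at node $j$ is
$$C_j=\delta^{j-1}(\delta\varphi_jy_j-\kappa\lambda_j)+\delta^{j-2}\sigma\lambda_{j-1}, \tag{9}$$
omitting the first summand for $j=k+2$ and the second for $j=1$. Formally, $C_j$ is an additional variable at node $j$, fixed by the linear equation (9) and carrying cost coefficient $1$.

Define $Y_{k+2}=0$ and
$$Y_j=\delta\varphi_jy_j+\lambda_j(\sigma B_j-\kappa)+\delta B_jY_{j+1},\qquad j\le k+1. \tag{10}$$
Since $Z_j=C_j+B_jZ_{j+1}$, backward induction gives $Z_j=\delta^{j-2}\sigma\lambda_{j-1}+\delta^{j-1}Y_j$, with the first summand omitted for $j=1$. That summand is determined by the history. By translation invariance and positive homogeneity, problem (2) on this tree is therefore the game of Section 2 with objectives $f_j=\rho(Y_j)$.

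**Lemma 4** *The objectives $f_j=\rho(Y_j)$ are admissible.*

**Proof.** We have $f_{k+1}=-\delta y_{k+1}+(2y_k-y_{k+1})(r-\kappa)$. Since $|r-\kappa|<\delta$, condition (A) holds.

Let $j\le k$. Conditions (B) and (C) are vacuous if $a=y_{j-1}=0$, so assume $a>0$. Take $y_j=y$ and $y_{j+1}=\eta$, where $0\le\eta\le y\le a$, and set all later levels to zero. Put
$$\lambda=2a-y\in[a,2a],\qquad t=\delta(2y-\eta)\in[0,2\delta a].$$
Two applications of (10) give
$$Y_j=\delta\varphi y+\lambda(\sigma B_j-\kappa)+tB_j(\sigma B_{j+1}-\kappa)+\delta^2B_j\big(\varphi_{j+1}\eta+B_{j+1}Y_{j+2}\big).$$
Here $Y_{j+2}=0$ if $j=k$, and $Y_{j+2}=2\eta(\sigma B_{j+2}-\kappa)$ if $j<k$. The last summand is thus at most $4\delta^2\eta$ in absolute value.

Since $t/\lambda\le2\delta\le t_0$, homogeneity and (8) show that the sum of the two middle summands has risk
$$\lambda(r-\kappa)+\lambda\psi_\kappa(t/\lambda)=\lambda(r-\kappa)-\beta t+H(\lambda,t),\qquad H(\lambda,t):=\lambda\,e(t/\lambda).$$
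Using (1) and collecting terms, we obtain
$$\Phi(y,\eta)=2a(r-\kappa)+\beta\delta\Big(\eta-\frac y6\Big)+\chi y+H\big(2a-y,\ \delta(2y-\eta)\big)+R(y,\eta), \tag{11}$$
where $\chi=\delta(\varphi-\frac{11}6\beta)-(r-\kappa)$ satisfies $|\chi|\le2\varepsilon\delta$, and $|R(y,\eta)|\le4\delta^2\eta$. In particular, $R(y,0)=0$.

On the rectangle $[a,2a]\times[0,2\delta a]$, property (8) gives
$$
\begin{aligned}
|H(\lambda,t)-H(\lambda,t')|&\le4\varepsilon|t-t'|,\\
|H(\lambda,t)-H(\lambda',t)|&\le|\lambda-\lambda'|\,|e(t/\lambda)|+\lambda'\,|e(t/\lambda)-e(t/\lambda')|\\
&\le8\varepsilon\,\frac t\lambda\,|\lambda-\lambda'|\ \le\ 16\varepsilon\delta\,|\lambda-\lambda'|.
\end{aligned}
$$
The $H$ term in (11) is therefore $24\varepsilon\delta$-Lipschitz in $y$ and $4\varepsilon\delta$-Lipschitz in $\eta$. Hence every secant slope of $\Phi(\cdot,0)$ is within $26\varepsilon\delta=0.13\,\beta\delta$ of $-\beta\delta/6$, so
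$$0<\Phi(y',0)-\Phi(y,0)\le0.3\,\beta\delta\,(y-y')\qquad\text{for }0\le y'<y\le a. \tag{12}$$
This proves (B). For $\eta>0$, (11) also gives
$$\Phi(y,\eta)-\Phi(y,0)\ge(\beta-4\varepsilon-4\delta)\,\delta\eta\ge0.96\,\beta\delta\eta,$$
whereas (12) gives $\Phi([y-3\eta]_+,0)-\Phi(y,0)\le0.9\,\beta\delta\eta$. This proves (C). □

We can now state the main result.

**Proposition 5** *Let $\rho$ be any law-invariant coherent risk measure other than $\mathbb E$ and $\max$. Then $\mathrm{MLRP}_T(\rho)$ is strongly $\Sigma^p_{T-2}$-hard for every $T\ge3$, and $\mathrm{MLRP}(\rho)$ is strongly PSPACE-hard. Both statements hold for instances with all of the following properties:*

*(i) The tree has $T$ sample paths.*

*(ii) All transition probabilities, cost coefficients and constraint data belong to a finite set of rationals depending only on $\rho$.*

*(iii) For every history satisfying the linear constraints at the ancestors of a node $v$, the set $\mathcal F_v(x_{<v})$ is nonempty, and all its elements give the same random cost $Z_v$.*

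*(iv) The threshold is $0$, and the optimal value is either at most $-1$ or at least $1$.*

**Proof.** Apply the construction above to a $\mathrm{QSAT}_k$ instance, with $T=k+2$. Property (i) is immediate. By Lemma 4 and Proposition 2, every subproblem has a solution and its activity levels are unique. The costs depend only on these levels, so (iii) holds.

At the root, an optimal solution has $y_2=\dots=y_{k+1}=0$. Its value is
$$\pi(y_1)=\rho\big(\delta\varphi y_1+(2-y_1)(\sigma B_1-\kappa)+2\delta y_1B_1(\sigma B_2-\kappa)\big),$$
where $y_1=1$ for a "yes" instance and $y_1=0$ for a "no" instance. By (12), $\pi(1)<\pi(0)$, and neither number depends on $k$ or on the formula. Fix rationals $M>0$ and $b$ with $M\pi(1)+b\le-1$ and $M\pi(0)+b\ge1$. Multiply all cost coefficients by $M$, and add a root variable fixed at $1$ with cost $b$. The optimal moves do not change, and (iv) holds.

To remove the powers of $\delta$ from the data, use $\hat s_j=\delta^{j-1}s_j$ as the decision at node $j$, and put $\hat y_0=\delta^{-1}$. The constraints (3) and (4) are homogeneous in $(s_{j-1},s_j)$, so they become $\hat s_j\in P_j(\delta\hat s_{j-1})$. Equation (9) becomes
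$$C_j=\big(\delta\varphi_j\hat y_j-\kappa(2\delta\hat y_{j-1}-\hat y_j)\big)+\sigma(2\delta\hat y_{j-2}-\hat y_{j-1}),$$
with the same omissions as before. We may add the redundant bounds $0\le\hat s_j\le1$ and $|C_j|\le6$. This gives (ii).

The only information about $\rho$ used by the reduction is the fixed list of rationals $p,\sigma,\delta,\kappa,\varphi,M,b$. Its running time is polynomial in $k$ and the length of the formula. Both hardness statements follow. □

By (iii), the result does not depend on how later decision makers break ties. By (iv), even the sign of the optimal value is hard to determine. Thus, unless $\mathcal P=\mathcal{NP}$, the value cannot be approximated within any multiplicative factor in polynomial time, already for three stages and three sample paths.

We turn to upper bounds. Call $\rho$ *LP-representable* if a polynomial-time algorithm, given the probabilities of a finite space $\Omega$, produces rational $d,G,G',g_0$ such that
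$$\rho(X)=\min_z\{d^\top z\mid Gz+G'X\le g_0\}\qquad\forall\,X\in\mathbb R^\Omega. \tag{13}$$
By linear programming duality, this covers every measure whose dual set has a rational inequality description computable in polynomial time.

We use the following theorem of Sugishita and Carvalho [12, Theorem 1(i)]. Fix $n$, and consider rational $n$-level linear programs. Each level minimizes a linear objective over its own and all later variables. It is subject to linear constraints, which may involve variables of any level, and to optimality of the later variables for the next level. Then deciding whether the first level has a feasible solution of value at most a given rational belongs to $\Sigma^p_{n-1}$.

**Proposition 6** *(a) If $\rho\in\{\mathbb E,\max\}$, the optimal value is computable in polynomial time, and $\mathrm{MLRP}(\rho)\in\mathcal P$.*

*(b) If $\rho$ is LP-representable, then $\mathrm{MLRP}_T(\rho)\in\Sigma^p_{T-2}$ for every fixed $T\ge3$.*

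**Proof.** (a) This is the usual dynamic programming argument; the three-stage case is noted in [3]. The *relaxation* at a nonleaf node $v$ minimizes $\rho(Z_v)$ subject only to the linear constraints of its subtree. If the relaxation is infeasible, so is (2). We claim that otherwise $\mathcal F_v(x_{<v})$ is a nonempty set of optimal solutions of the relaxation.

At stage $T-1$, the two problems coincide, and the minimum is attained by compactness. At an earlier node, take an optimal solution of the relaxation. For each child $v'$, replace $x_{\ge v'}$ by an element of $\mathcal F_{v'}(x_{<v},x_v)$. By induction this is possible and does not increase $\rho(Z_{v'})$. Since $\rho(Z_v)$ equals $c_v^\top x_v$ plus a weighted average or a maximum of the numbers $\rho(Z_{v'})$, it does not increase either. The result is feasible for (2) and optimal for the relaxation, which proves the claim. The root relaxation is a linear program of polynomial size.

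(b) For each nonleaf node $v$, introduce variables $z_v$ and the constraints of (13) for $X=Z_v$, with objective vector $d_v$. Form a $(T-1)$-level linear program as follows. Level $t$ owns the variables $x_v,z_v$ and the constraints of all nodes $v$ at stage $t$, and minimizes the sum of their terms $d_v^\top z_v$. Level $T-1$ also owns the variables and constraints of the leaves.

We claim that, for fixed earlier decisions, the solution set of level $t$ projects in the $x$ variables onto the product of the sets $\mathcal F_v(x_{<v})$ over stage $t$. The variables $z_v$ occur in the constraints and objective of no other level, so minimizing over them replaces $d_v^\top z_v$ by $\rho(Z_v)$. By backward induction, the remaining feasible set is the product of the feasible sets of the problems (2) at stage $t$. A point minimizes a separable sum over a product exactly when each component minimizes its own term. This proves the claim. The same elimination at $t=1$ identifies the two threshold questions, and the cited theorem applies with $n=T-1$. □

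**Corollary 7** *Let $\rho\notin\{\mathbb E,\max\}$ be law invariant, coherent and LP-representable. Then $\mathrm{MLRP}_T(\rho)$ is strongly $\Sigma^p_{T-2}$-complete for every fixed $T\ge3$. This applies to $\mathrm{MSD}_\gamma$ for rational $\gamma\in(0,1]$ and to $\mathrm{AVaR}_\alpha$ for rational $\alpha\in(0,1)$, whether the parameter is fixed or part of the input.*

**Proof.** Combine Propositions 5 and 6(b). The formulas in Section 1 give representations (13) that are computable in polynomial time from the probabilities and the parameter. The proof of membership therefore also applies when the parameter is part of the input. □

## 4 Complexity of Bilevel Risk Models without Law Invariance

A risk measure given by an arbitrary dual polytope need not be law invariant. For three stages, the game of Section 2 handles such measures too, and also allows different measures at different nodes.

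Fix a three-stage tree, described by a finite set $\Omega$ of sample paths and a partition $\mathcal S$ of $\Omega$ into scenarios. A *risk system* $\mathcal R$ consists of monotone, convex, translation-invariant functions $\rho_0:\mathbb R^\Omega\to\mathbb R$ and $\rho_S:\mathbb R^S\to\mathbb R$ for $S\in\mathcal S$. For $X\in\mathbb R^\Omega$, we abbreviate $\rho_S(X|_S)$ to $\rho_S(X)$. The system is *time consistent* if
$$\rho_S(X)\le\rho_S(Y)\ \ \forall\,S\in\mathcal S\qquad\Longrightarrow\qquad\rho_0(X)\le\rho_0(Y). \tag{14}$$
Let $\mathrm{BLRP}(\mathcal R)$ be the threshold problem for (2) on this fixed tree, using $\rho_0$ at the root and $\rho_S$ in scenario $S$. Its input consists of the costs, constraints and threshold.

We first show that any violation of (14) yields a segment along which the leader and one follower have opposite preferences.

**Lemma 8** *If $\mathcal R$ is not time consistent, there exist $S\in\mathcal S$, $c>0$ and $X_0,D\in\mathbb Q^\Omega$, with $D=0$ outside $S$, such that $\rho_S(X_0+tD)$ is strictly decreasing in $t\in[0,1]$ and*
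$$\rho_0(X_0+tD)\ge\rho_0(X_0)+ct\qquad\forall\,t\in[0,1].$$

**Proof.** Take $X,Y$ violating (14), and change $Y$ into $X$ one scenario at a time. Some step increases $\rho_0$. We may therefore assume that $X=Y$ outside one scenario $S$, that $\rho_S(X)\le\rho_S(Y)$, and that $\rho_0(X)>\rho_0(Y)$. Define
$$\Gamma(t)=Y+t(X-Y)-\big[\rho_S(Y+t(X-Y))-\rho_S(Y)\big]\mathbf 1_S.$$
Then $\rho_S\circ\Gamma$ is constant, $\Gamma(0)=Y$ and $\Gamma(1)\ge X$. In particular, $\rho_0(\Gamma(1))>\rho_0(\Gamma(0))$.

By (1), both $\Gamma$ and $\rho_0\circ\Gamma$ are Lipschitz, and hence absolutely continuous. There is thus a point $t^*\in(0,1)$ where both are differentiable and $(\rho_0\circ\Gamma)'(t^*)=2b>0$. Put $X^*=\Gamma(t^*)$ and $d=\Gamma'(t^*)-b\mathbf 1_S$, so that $d=0$ outside $S$. As $s\downarrow0$, we have $X^*+sd=\Gamma(t^*+s)-bs\mathbf 1_S+o(s)$. Translation invariance and (1) give
$$\rho_S(X^*+sd)=\rho_S(X^*)-bs+o(s),\qquad\rho_0(X^*+sd)\ge\rho_0(X^*)+bs+o(s).$$
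For small $s>0$, the vectors $X_0=X^*+sd$ and $D=sd$ therefore satisfy
$$\rho_S(X_0+2D)<\rho_S(X_0+D),\qquad\rho_0(X_0)>\rho_0(X_0-D).$$
By continuity, these strict inequalities persist for nearby rational $X_0$ and $D$, with $D$ still zero outside $S$. Convexity now gives both conclusions, with $c=\rho_0(X_0)-\rho_0(X_0-D)$. □

**Proposition 9** *Let $\mathcal R$ be a risk system on a fixed three-stage tree.*

*(a) If $\mathcal R$ is not time consistent, then $\mathrm{BLRP}(\mathcal R)$ is strongly $\mathcal{NP}$-hard.*

*(b) If $\mathcal R$ is time consistent, then each instance has the same optimal value as the convex program that minimizes $\rho_0$ of the total cost subject only to the linear constraints. If, in addition, $\rho_0$ is a maximum of finitely many rational affine functions, then $\mathrm{BLRP}(\mathcal R)\in\mathcal P$.*

**Proof.** (a) Take $S,c,X_0,D$ from Lemma 8, and fix a rational $\nu\in(0,c/3)$. Given a $\mathrm{QSAT}_1$ instance, let the root choose $s_1\in P_1(s_0)$ at cost $-\nu y_1$. Let scenario $S$ choose $s_2\in P_2(s_1)$ at no immediate cost, and give the other scenarios no decisions. At leaf $\omega$, fix the cost by an equation to $X_0(\omega)+y_2D(\omega)$. Outside $S$ this cost is constant, so each leaf refers only to its own history. All variables have redundant bounds independent of the formula.

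The result is the game of Section 2 with $k=1$ and
$$f_1=-\nu y_1+\rho_0(X_0+y_2D),\qquad f_2=\rho_S(X_0+y_2D).$$
Condition (A) follows from Lemma 8, and (B) from $\nu>0$. Condition (C) holds because
$$\Phi(y,\eta)-\Phi([y-3\eta]_+,0)\ge(c-3\nu)\eta>0.$$
By Proposition 2, the optimal value is $\rho_0(X_0)-\nu$ if the formula is satisfiable, and $\rho_0(X_0)$ otherwise. Choose a rational threshold strictly between these constants. All numerical data then come from a finite set depending only on $\mathcal R$.

(b) If the convex program is infeasible, so is the instance. Otherwise, take an optimal solution, keep its first-stage decision, and replace its part in each scenario by an optimal solution of that scenario's problem. All these minima exist by compactness. For each $S$, translation invariance shows that $\rho_S$ of the total cost does not increase. By (14), neither does $\rho_0$. We obtain a feasible solution of the bilevel problem that attains the value of the convex program. Under the additional hypothesis, that program is a linear program of polynomial size. □

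## 5 Concluding Remarks

Unless $\mathcal P=\mathcal{NP}$, the law-invariant coherent measures for which the multilevel model is solvable in polynomial time are exactly $\mathbb E$ and $\max$. For every other such measure, each additional stage raises the lower bound by one level of the polynomial hierarchy. This includes nonpolyhedral measures such as higher-order mean-semideviations, and measures arbitrarily close to the tractable ones, such as $(1-t)\mathbb E+t\max$ with $0<t<1$. The hard instances have only $T$ sample paths, so their difficulty comes from repeated reoptimization rather than from the size of the tree.

Some questions are not settled here. We give no upper bound for the hard cases when $T$ is part of the input or when $\rho$ is not LP-representable. The reductions also let the number of variables per node grow with the formula, so they do not determine the complexity when that number is fixed.
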